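\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{bound}{Bound}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\qmf}{\mathfrak{q}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\E}{E}

\begin{document}
\title{On Marton's inner bound for doubly symmetric broadcast channels: capacity to within three bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marton's inner bound is now known to be suboptimal for some two-receiver broadcast channels. This paper shows that it is never far from optimal when, to each receiver, all ordered pairs of distinct inputs look alike. We call such channels doubly symmetric. They include every channel whose two marginals have doubly transitive symmetry groups. The first part of the paper proves that on every doubly symmetric discrete memoryless broadcast channel, randomized time division is within three bits per message of the capacity region. The result includes a common message, holds for all alphabet sizes, and assumes no ordering of the receivers. The UV outer bound can be loose by a constant factor on these channels. The converse instead comes from an approximate form of the factorization conjectured by Gohari, Nair and Anantharam. The second part shows that the hypothesis cannot be relaxed from one type of input pair to two. We give an explicit linear channel over $\Fq$ with two types of pairs whose sum-capacity exceeds Marton's sum-rate by at least $\frac1{150}\log q-O(1)$ bits.
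\end{abstract}

\section{Introduction}
In a two-receiver discrete memoryless broadcast channel $\qmf(y,z|x)$ \cite{cov72}, a sender encodes three independent messages into a sequence $X^n$. The receiver observing $Y^n$ wants $(M_0,M_1)$, and the receiver observing $Z^n$ wants $(M_0,M_2)$. All alphabets here are finite, $m=|\Xc|\geq2$, and logarithms are to base two. Standard definitions can be found in \cite{elk11}. The benchmark for this model is the following region \cite{mar79,elk11}.

\begin{bound}[Marton]
\label{bd:marton}
A non-negative triple $(R_0,R_1,R_2)$ is achievable if, for some $(U,V,W)\to X\to(Y,Z)$,
\begin{align*}
R_0&\leq\min\{I(W;Y),I(W;Z)\},\\
R_0+R_1&\leq I(U,W;Y),\qquad R_0+R_2\leq I(V,W;Z),\\
R_0+R_1+R_2&\leq\min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W).
\end{align*}
\end{bound}

Gohari, Nair and Anantharam \cite{gna12} proposed a two-step route to a converse. One step is to show that the optimizers of Bound \ref{bd:marton} are simple, as they are for binary inputs. The other is to show that the associated functional factorizes over product channels. Huang, Liu and Liu \cite{hll26} recently showed that this route cannot succeed for all channels. By a computer-certified example, factorization fails and Marton's bound is not the capacity region. Salek and Smith \cite{sas26} have since given an exact description of that region, but its auxiliary alphabets are unbounded.

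This leaves the question of where the route of \cite{gna12} does lead to capacity, at least approximately. Our answer is in terms of pairs of inputs. For a channel $\qmf(y|x)$, let $\bar\qmf(y)=\frac1m\sum_x\qmf(y|x)$ and $r_x(y)=\qmf(y|x)/\bar\qmf(y)$.

\begin{definition}
The \emph{type} of an ordered pair $(x,x')$ of distinct inputs is the joint law of $(r_x(Y),r_{x'}(Y))$ when $x$ is sent. A channel is \emph{doubly symmetric} if all such pairs have the same type. A broadcast channel is doubly symmetric if both of its marginal channels are.
\end{definition}

A channel is doubly symmetric whenever some group acts on its inputs and outputs, preserves the transition probabilities, and is doubly transitive on the inputs. Examples are:
\begin{enumerate}
\item $m$-ary orthogonal signalling (frequency-shift keying or pulse-position modulation) with identically quantized detector outputs, under any i.i.d.\ flat fading unknown to the sender;
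\item linear channels $Y=(H,HX)$ with $X\in\Fq^d$, where the rank of $H$ has any law and $H$ is uniform given its rank;
\item any channel preceded by a uniformly random permutation of $\Xc$, drawn afresh at each use and known only to the receiver.
\end{enumerate}
The two receivers may be of different kinds, and neither need be more capable than the other. On a doubly symmetric channel $D(\qmf(\cdot|x)\|\bar\qmf)$ does not depend on $x$. Hence the uniform input attains both point-to-point capacities, which we denote by $C_Y$ and $C_Z$.

\subsection{A sufficient condition}
In randomized time division \cite{hap79}, a variable $W$ decoded by both receivers assigns each channel use to one of them. For binary inputs this scheme attains Marton's sum-rate \cite{gjnw13}, and indeed all of Marton's region \cite{agn19}. We need only the following special case.

Let $S$ be a uniformly random $k$-element subset of $\Xc$, let $X$ be uniform on $S$, and put
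$$f_k=I(X;Y|S),\qquad g_k=I(X;Z|S).$$
Let $\Kc\subset\mathbb{R}^4$ be the convex hull of the points
$$(C_Y-f_k,\;C_Z-g_k,\;f_k,\;0),\qquad(C_Y-f_k,\;C_Z-g_k,\;0,\;g_k),\qquad1\leq k\leq m.$$

\begin{bound}[Randomized time division]
\label{bd:rtd}
For a doubly symmetric broadcast channel, let $\Rc$ be the set of non-negative triples such that
$$R_0+(R_1-v_3)^++(R_2-v_4)^+\leq\min\{v_1,v_2\}\quad\text{for some }v\in\Kc.$$
Then $\Rc$ is contained in Marton's region.
\end{bound}
To see this, let $W$ consist of $S$ and the name of one receiver. Take $(U,V)=(X,\emptyset)$ or $(\emptyset,X)$ according to that name. Our main result is the following.

\begin{theorem}
\label{th:main}
If $(R_0,R_1,R_2)$ is in the capacity region of a doubly symmetric two-receiver broadcast channel, then
$$\big((R_0-3)^+,\,(R_1-3)^+,\,(R_2-3)^+\big)\in\Rc.$$
\end{theorem}

Rates can be as large as $\log m$, so this is a statement about large alphabets. It is vacuous for $m\leq8$. The closest earlier result that we know of is the six-bit approximation of Tse and Yates \cite{tsy12} for scalar Gaussian fading broadcast channels. Binary-input symmetric-output channels were studied in \cite{gnsw13}, where Marton's bound and the UV outer bound \cite{nae07} were shown to differ in general. In the Appendix we show that on doubly symmetric channels the UV bound can exceed the sum-capacity by a constant factor. It therefore cannot yield Theorem \ref{th:main}. Earlier capacity results beyond the UV bound use a decomposition of the channel as a product \cite{ggny14} or a sum \cite{gln26}. No such decomposition is assumed here.

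Theorem \ref{th:main} rests on an approximate factorization. Given non-negative weights $\la_1,\la_2,\mu_1,\mu_2$, put $a=\la_1-\mu_1$ and $b=\la_2-\mu_2$, and define
\begin{align}
\Phi&=\la_1I(U;Y)+\la_2I(V;Z)-(a+b)I(U;V)-\mu_1I(X;Y)-\mu_2I(X;Z)\nonumber\\
&=aI(X;Y)+bI(X;Z)-\la_1I(X;Y|U)-\la_2I(X;Z|V)-(a+b)I(U;V),\label{eq:phi}\\
F^*&=\max_{1\leq k\leq m}\max\{af_k-\mu_2g_k,\;bg_k-\mu_1f_k\}.\nonumber
\end{align}
Each term in $F^*$ is an average of values of $\Phi$ with $(U,V)=(X,\emptyset)$ or $(\emptyset,X)$. Taking $k=1$ shows that $F^*\geq0$.

\begin{theorem}
\label{th:fact}
Suppose that $0\leq a\leq\mu_2$ and $0\leq b\leq\mu_1$. For a product of $n$ doubly symmetric broadcast channels, not necessarily identical,
$$\sum_{i=1}^nF_i^*\;\leq\;\max_{p(u,v,x^n)}\Phi\;\leq\;\sum_{i=1}^nF_i^*+3n(\la_1+\la_2).$$
\end{theorem}

\begin{remark}
Take $\la_1=\alpha\geq1$, $\la_2=1$, $\mu_2\in[0,1]$ and $\mu_1=\alpha-\mu_2$. Then $\Phi$ is the functional in Conjectures 2 and 3 of \cite{gna12}, with mutual informations in place of output entropies. Theorem \ref{th:fact} concerns its maximum over input laws, up to an additive constant. In that sense, the case $n=1$ extends the structure of the binary optimizers to larger alphabets, and the case $n=2$ is the conjectured factorization.
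\end{remark}

\subsection{Sharpness of the condition}
With two types of pairs one should not expect time division to suffice, since each receiver could see its own half of the input. One might still hope that the full region of Bound \ref{bd:marton} stays within a constant of capacity. It does not.

\begin{theorem}
\label{th:sharp}
For every prime power $q$ there is a broadcast channel with input alphabet $\Fq^6$, each of whose marginals has two types of pairs, with the following properties. Marton's sum-rate is at most $\frac{29}{10}\log q+4$. The sum-capacity is at least $\big(\frac{29}{10}+\frac1{150}\big)\log q-o(1)$ as $q\to\infty$.
\end{theorem}

The suboptimality of Marton's bound is due to \cite{hll26}. Theorem \ref{th:sharp} shows that an unbounded loss can occur as soon as a second type of pair is allowed. Both the channel and the code are linear, and the proof needs no computer.

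\section{The sufficient condition: one type of pair}
The plan is as follows. We describe each receiver by one scalar random variable, and approximate its $n$-letter mutual information by a concave function of $n$ such variables. We then build two auxiliary receivers by discarding the lowest quantiles of these variables. Concavity lets us compare a weighted sum of the two auxiliary receivers with each true receiver.

Throughout this section the channel is a product of $n$ doubly symmetric components. We drop the index $i$ when discussing a single component.

\subsection{An approximation of mutual information}
For $\ell\in[0,\infty)^n$ and any $T$ jointly distributed with $X^n$, define
$$G(\ell|T)=-\E\log\sum_{x^n}p(x^n|T)\,2^{-\sum_i\ell_i\one\{x_i\neq X_i\}}.$$
By convexity of log-sum-exp, $G$ is concave in $\ell$. Each partial derivative is the expectation of a probability. Thus
\begin{equation}
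\label{eq:slope}
G(0|T)=0,\qquad0\leq\partial G/\partial\ell_i\leq1.
\end{equation}
Bold letters denote vectors of independent, non-negative, finitely valued random variables, independent of the inputs and auxiliaries. For such a vector put $\Gamma(\bK|T)=\E G(\bK|T)$. We omit $T$ when it is constant.

For a doubly symmetric channel the variable $\Xi=r_X(Y)$ is independent of $X$. Define the \emph{resolution} of receiver $Y$ as
$$L=\log\Big(1+\frac{m-2}{m}\,\Xi\Big)\in[0,\log m].$$
Let $L'$ be the resolution of receiver $Z$.

\begin{lemma}
\label{le:approx}
There are constants $c_i\in[0,1]$, each depending only on the $i$th component, such that for every $T\to X^n\to Y^n$,
$$-\sum_ic_i\;\leq\;I(X^n;Y^n|T)-\Gamma(\bL|T)\;\leq\;\sum_i(1-c_i).$$
The same holds for $Z^n$ and $\bL'$, with constants $c_i'$.
\end{lemma}
\begin{proof}
By averaging, we may assume that $T$ is constant. For one component put
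$$\theta=1+\frac{m-\Xi}{(m-1)\Xi}=\frac{m\,2^L}{(m-1)\Xi},\qquad c=\E\log\theta.$$
Since $\sum_xr_x=m$ and all pairs have the same type, $\E[r_x(Y)|X,\Xi]=(m-\Xi)/(m-1)$ whenever $x\neq X$. Hence, for every $x$,
$$\E\big[r_x(Y)/\Xi\;\big|\;X,\Xi\big]\leq\theta\,2^{-L\one\{x\neq X\}}.$$
Now
$$I(X^n;Y^n)=-\E\log\sum_{x^n}p(x^n)\prod_i\frac{r_{x_i}(Y_i)}{\Xi_i}.$$
The $Y_i$ are independent given $(X^n,\Xi^n)$. Jensen's inequality, applied conditionally on $(X^n,\Xi^n)$, gives the lower bound.

For the upper bound, define a second channel by
$$\tilde\qmf(y|x)=\frac{\bar\qmf(y)}2\Big(r_x(y)+\frac{m-r_x(y)}{m-1}\Big).$$
The term in parentheses is always at least $m/(m-1)$, and it equals $\theta\Xi$ at $(x,y)=(X,Y)$. Therefore
$$\frac{\tilde\qmf(Y|x)}{\qmf(Y|X)}\geq\frac\theta2\,2^{-L\one\{x\neq X\}}.$$
For every distribution $Q$ on the outputs we have
\begin{equation}
\label{eq:var}
I(X^n;Y^n)\leq\E\log\frac{\prod_i\qmf_i(Y_i|X_i)}{Q(Y^n)}.
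\end{equation}
The choice $Q(y^n)=\sum_{x^n}p(x^n)\prod_i\tilde\qmf_i(y_i|x_i)$ gives the upper bound. Applying both bounds to a single deterministic input shows that $0\leq c\leq1$.
\end{proof}

\begin{remark}
The function $G$ is a similarity-sensitive entropy in the sense of \cite{lec12}. Bounds on the entropy of a mixture through pairwise distances appear in \cite{kot17}. Here double symmetry makes the upper and lower bounds agree to one bit per letter, for every input law.
\end{remark}

Define the \emph{profiles} of a component, and a counterpart of $F^*$, by
\begin{gather*}
A(t)=\E\min\{L,t\},\qquad B(t)=\E\min\{L',t\},\\
F=\max_{t\geq0}\max\{aA(t)-\mu_2B(t),\;bB(t)-\mu_1A(t)\}.
\end{gather*}
Both profiles vanish at $0$ and are constant for $t\geq\log m$. In particular $F\geq0$.

\begin{lemma}
\label{le:flat}
If $a\geq0$, then for all $t\geq0$,
$$aA(t)-\mu_2B(t)\leq F^*+a(1+c)+\mu_2(1-c').$$
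If $b\geq0$, the corresponding bound holds with the receivers interchanged.
\end{lemma}
\begin{proof}
We may assume $t\leq\log m$. Let $k=\lfloor2^t\rfloor$, and let $(S,X)$ be as in the definition of $f_k$. Then
$$G(\ell|S)=-\log\Big(\frac1k+\frac{k-1}k2^{-\ell}\Big).$$
Since $2^{-t}\leq\frac1k\leq\frac{k+1}k2^{-t}$, the argument of the logarithm lies between $2^{-\min\{\ell,t\}}$ and twice that number. Lemma \ref{le:approx} now gives $f_k\geq A(t)-1-c$ and $g_k\leq B(t)+1-c'$.
\end{proof}

\subsection{Concavity in the quantile function}
For a non-negative random variable $K$, let $\xi_K$ be its non-decreasing quantile function, and put $\Lambda_K(u)=\int_0^u\xi_K(v)\,dv$. We have $\E\min\{K,t\}\leq\Lambda_K(u)+(1-u)t$, with equality at $t=\xi_K(u)$. Hence
\begin{equation}
\label{eq:dual}
\Lambda_K(u)=\max_{t\geq0}\big(\E\min\{K,t\}-(1-u)t\big).
\end{equation}

\begin{lemma}
\label{le:concave}
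Let $w_1,w_2\geq0$. Suppose that $w_1\Lambda_{K_i}+w_2\Lambda_{\tilde K_i}\leq(w_1+w_2)\Lambda_{L_i}$ on $[0,1]$ for every $i$. Then, for every $T$,
$$w_1\Gamma(\bK|T)+w_2\Gamma(\tilde\bK|T)\leq(w_1+w_2)\Gamma(\bL|T).$$
\end{lemma}
\begin{proof}
We may assume $w_1+w_2=1$. Generate $K_i$ and $\tilde K_i$ by applying their quantile functions to the same uniform variable, independently over $i$. Put $\bar K_i=w_1K_i+w_2\tilde K_i$. By concavity of $G$, the left side is at most $\Gamma(\bar\bK|T)$. Quantile functions add under this coupling, so $\Lambda_{\bar K_i}\leq\Lambda_{L_i}$.

If $\psi$ is differentiable, concave and non-decreasing, then
$$\E\psi(\bar K_i)-\E\psi(L_i)\leq\int_0^1\psi'(\xi_{L_i}(v))\big(\xi_{\bar K_i}(v)-\xi_{L_i}(v)\big)\,dv\leq0.$$
The last step holds because $\psi'(\xi_{L_i}(\cdot))$ is a non-negative, non-increasing step function. It is thus a non-negative combination of indicators of intervals $[0,u]$. The function $G$ has the properties of $\psi$ in each coordinate. So we can replace $\bar K_i$ by $L_i$, one coordinate at a time, without decreasing $\Gamma$.
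\end{proof}

\begin{remark}
Averaging quantile functions is displacement interpolation on the line \cite{mcc97}. The more obvious interpolation chooses one of two channels at random at each letter. Mutual information need not be concave along that path \cite{kim23}.
\end{remark}

\subsection{Two auxiliary receivers}
Using fictitious receivers in a converse is the method of \cite{gon22}. Ours are \emph{list channels}. On input $x$, the list channel with parameter $\ell\geq0$ outputs a set $J\subseteq\Xc$ that contains $x$, and contains each other symbol independently with probability $2^{-\ell}$. For $\ell=0$ the output is all of $\Xc$ and carries no information.

Let $\Psi(\bK|T)=I(X^n;J^n|T,\bK)$, where $J_i$ is the output of a list channel with input $X_i$ and parameter $K_i$.

\begin{lemma}
\label{le:list}
The following hold for all $T$, $U$, $V$ jointly distributed with $X^n$.
\begin{enumerate}
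\item[(a)] $\Gamma(\bK|T)\leq\Psi(\bK|T)\leq\Gamma(\bK|T)+n$.
\item[(b)] $\Psi(\bK)\leq\Psi(\bK|U)+\Psi(\bK|V)+I(U;V)$.
\item[(c)] Let $\tilde\bK$ be obtained by keeping each $K_i$ independently with probability $\kappa$ and setting it to zero otherwise. Then $\kappa\Psi(\bK|T)\leq\Psi(\tilde\bK|T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may fix $\bK=\ell$ and take $T$ to be constant.

(a) Let $\pi$ be the law of a set that contains every symbol independently with probability $2^{-\ell}$. The list channel has transition probability $\qmf(J|x)=2^\ell\one\{x\in J\}\pi(J)$. Hence
$$I(X^n;J^n)=-\E\log\sum_{x^n}p(x^n)\prod_i\one\{x_i\in J_i\}.$$
Jensen's inequality, conditionally on $X^n$, shows that this is at least $G(\ell)$. For the upper bound, take $\tilde\qmf(\cdot|x)=\frac12(\pi+\qmf(\cdot|x))$. Then $\tilde\qmf(J|x)/\qmf(J|X)\geq\frac12\,2^{-\ell\one\{x\neq X\}}$, and \eqref{eq:var} applies as before.

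(b) We have $I(X^n;J^n)=I(U;J^n)+I(X^n;J^n|U)$, and
$$I(U;J^n)\leq I(U;V)+I(U;J^n|V)\leq I(U;V)+I(X^n;J^n|V).$$

(c) For a set $D$ of retained letters, the chain rule and memorylessness give
$$I(X^n;J_D)=\sum_{i\in D}I(X_i;J_i|J_{D\cap[1:i-1]})\geq\sum_{i\in D}I(X_i;J_i|J^{i-1}).$$
Now average over $D$.
\end{proof}

The next lemma is the main step.

\begin{lemma}
\label{le:core}
If $0\leq a\leq\mu_2$ and $0\leq b\leq\mu_1$, then for every $p(u,v,x^n)$,
$$a\Gamma(\bL)+b\Gamma(\bL')\leq\la_1\Gamma(\bL|U)+\la_2\Gamma(\bL'|V)+(a+b)I(U;V)+\sum_i(F_i+\la_1+\la_2).$$
\end{lemma}
\begin{proof}
For each component, let $u_0$ be the largest number in $[0,1]$ with
\begin{equation}
\label{eq:u0}
a\Lambda_L(u_0)+b\Lambda_{L'}(u_0)\leq F.
\end{equation}
By continuity, equality holds if $u_0<1$. Obtain $K$ from $L$, and $K'$ from $L'$, by setting the quantile function to zero on $[0,u_0]$. It matters that the same $u_0$ is used for both receivers. We have
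$$\Lambda_K=(\Lambda_L-\Lambda_L(u_0))^+,\qquad\Lambda_{K'}=(\Lambda_{L'}-\Lambda_{L'}(u_0))^+.$$
Under the quantile coupling, $K\leq L$ and $\E(L-K)=\Lambda_L(u_0)$, and similarly for $K'$. Using \eqref{eq:slope} and \eqref{eq:u0}, and then parts (a) and (b) of Lemma \ref{le:list}, we get
\begin{align*}
a\Gamma(\bL)+b\Gamma(\bL')&\leq\sum_iF_i+a\Gamma(\bK)+b\Gamma(\bK')\\
&\leq\sum_iF_i+(a+b)I(U;V)+\big[a\Psi(\bK|U)+b\Psi(\bK'|U)\big]+\big[a\Psi(\bK|V)+b\Psi(\bK'|V)\big].
\end{align*}
The construction is symmetric in the two receivers, so it remains to prove
\begin{equation}
\label{eq:side}
a\Psi(\bK|U)+b\Psi(\bK'|U)\leq\la_1\Gamma(\bL|U)+n\la_1.
\end{equation}

Let $\kappa=b/\mu_1\in[0,1]$, with $\kappa=0$ if $b=0$. Let $\tilde K$ equal $K'$ with probability $\kappa$, independently of $K'$, and let it be zero otherwise. We claim that in each component
\begin{equation}
\label{eq:major}
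a\Lambda_K(u)+\mu_1\Lambda_{\tilde K}(u)\leq(a+\mu_1)\Lambda_L(u),\qquad0\leq u\leq1.
\end{equation}
This is clear if $\Lambda_{\tilde K}(u)=0$. Otherwise $\kappa>0$, and we define $u'$ by $1-u=\kappa(1-u')$. Then $\mu_1\Lambda_{\tilde K}(u)=b\Lambda_{K'}(u')>0$, which forces $u\geq u'>u_0$. In particular, \eqref{eq:u0} is an equality. The left side of \eqref{eq:major} is therefore
$$a\Lambda_L(u)+b\Lambda_{L'}(u')-F.$$
By \eqref{eq:dual}, the definition of $F$, and the identity $b(1-u')=\mu_1(1-u)$,
\begin{align*}
b\Lambda_{L'}(u')&=\max_{t\geq0}\big(bB(t)-b(1-u')t\big)\\
&\leq F+\mu_1\max_{t\geq0}\big(A(t)-(1-u)t\big)=F+\mu_1\Lambda_L(u).
\end{align*}
This proves \eqref{eq:major}.

Recall that $a+\mu_1=\la_1$. Lemma \ref{le:list}(c), Lemma \ref{le:list}(a) and Lemma \ref{le:concave} give, in turn,
\begin{align*}
a\Psi(\bK|U)+b\Psi(\bK'|U)&\leq a\Psi(\bK|U)+\mu_1\Psi(\tilde\bK|U)\\
&\leq a\Gamma(\bK|U)+\mu_1\Gamma(\tilde\bK|U)+n\la_1\\
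&\leq\la_1\Gamma(\bL|U)+n\la_1.
\end{align*}
This is \eqref{eq:side}.
\end{proof}

\subsection{Factorization and the converse}
\begin{proof}[Proof of Theorem \ref{th:fact}]
The lower bound follows by choosing the components independently. For the upper bound, apply Lemma \ref{le:approx} to the first four terms of \eqref{eq:phi}, and then use Lemma \ref{le:core}. This yields
\begin{equation}
\label{eq:upper}
\Phi\leq\sum_i\big(F_i+\la_1+\la_2+a+b+\mu_1c_i+\mu_2c_i').
\end{equation}
Consider one summand. By symmetry, suppose that $F$ is attained by $aA(t)-\mu_2B(t)$. By Lemma \ref{le:flat}, the summand is at most
$$F^*+(1+c)\la_1+2\la_2+2a.$$
Since $c\leq1$, $a\leq\la_1$ and $a\leq\mu_2\leq\la_2$, this is at most $F^*+3(\la_1+\la_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $\la=(\la_0,\la_1,\la_2)\geq0$ and put $\la_*=\max_j\la_j$. In Bound \ref{bd:rtd}, it is best to give the shared rate $\min\{v_1,v_2\}$ to the message of largest weight. By the minimax theorem,
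\begin{align}
\max_{R\in\Rc}\la\cdot R&=\max_{v\in\Kc}\big(\la_*\min\{v_1,v_2\}+\la_1v_3+\la_2v_4\big)\nonumber\\
&=\min_{\mu_1,\mu_2\geq0,\;\mu_1+\mu_2=\la_*}\big(\mu_1C_Y+\mu_2C_Z+F^*\big).\label{eq:support}
\end{align}
Take any $\mu_1,\mu_2$ allowed here. Then $a\leq\mu_2$ and $b\leq\mu_1$, but $a$ or $b$ may be negative.

For a sequence of reliable codes of rate $R$, Fano's inequality gives
$$n\,\la\cdot R\leq\mu_1I(M_0;Y^n)+\mu_2I(M_0;Z^n)+\la_1I(M_1;Y^n|M_0)+\la_2I(M_2;Z^n|M_0)+o(n).$$
Also $I(M_0;Y^n)\leq nC_Y-I(X^n;Y^n|M_0)$, and similarly for $Z$. Put $U=M_1$ and $V=M_2$, and condition on the best value of $M_0$. We obtain
\begin{equation}
\label{eq:fano}
n\,\la\cdot R\leq n(\mu_1C_Y+\mu_2C_Z)+\Phi+o(n),
\end{equation}
where $U$ and $V$ are independent. We show that
\begin{equation}
\label{eq:goal}
\Phi\leq n\big(F^*+3(\la_0+\la_1+\la_2)\big).
\end{equation}
If $a,b\geq0$, this follows from Theorem \ref{th:fact}. If $a,b\leq0$, then $\Phi\leq0$ by \eqref{eq:phi}.

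By symmetry, the remaining case is $b<0<a$. Independence of $U$ and $V$ gives
$$I(X^n;Y^n)\leq I(X^n;Y^n|U)+I(X^n;Y^n|V).$$
We also have $a\leq\la_1$ and $I(X^n;Z^n)\geq I(X^n;Z^n|V)$. Hence, with $T_i=(V,Y^{i-1},Z_{i+1}^n)$,
$$\Phi\leq aI(X^n;Y^n|V)-\mu_2I(X^n;Z^n|V)\leq\sum_i\big(aI(X_i;Y_i|T_i)-\mu_2I(X_i;Z_i|T_i)\big).$$
For the second step, telescope $I(X^n;Y^i,Z_{i+1}^n|V)$ with weight $a$. For the remaining weight $\mu_2-a\geq0$, use $I(X^n;Z^n|V)\geq\sum_iI(X_i;Z_i|T_i)$.

Let $\psi(\ell)$ be the one-letter function $G(\ell|T_i)$ for the input $X_i$. Then $\psi(0)=0$, and $\psi'$ is non-increasing with values in $[0,1]$. Thus
$$a\E\psi(L)-\mu_2\E\psi(L')=\int_0^{\log m}\psi'(t)\big(aA'(t)-\mu_2B'(t)\big)\,dt\leq\max_{t\geq0}\big(aA(t)-\mu_2B(t)\big).$$
By Lemmas \ref{le:approx} and \ref{le:flat}, each term of the sum above is at most
$$F^*+a(1+c)+\mu_2(1-c')+a(1-c)+\mu_2c'=F^*+2a+\mu_2\leq F^*+3\la_*.$$
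This proves \eqref{eq:goal}.

Combining \eqref{eq:support}, \eqref{eq:fano} and \eqref{eq:goal}, we get $\la\cdot(R-(3,3,3))\leq\max_{\tilde R\in\Rc}\la\cdot\tilde R$ for every $\la\geq0$. Since $\Rc$ is compact and convex, some point of $\Rc$ dominates $R-(3,3,3)$ in every coordinate. Lowering the coordinates of a point of $\Rc$ to non-negative values keeps it in $\Rc$, and the theorem follows.
\end{proof}

\section{Sharpness: beyond one type of pair}
In this section we prove Theorem \ref{th:sharp}. The input is $X=(X_a,X_b)\in\Fq^5\times\Fq$. A \emph{plain equation} is a pair $(h,\,h\cdot X_a)$, and a \emph{masked equation} is a pair $(h,\,h\cdot X_a+X_b)$. In each equation $h$ is drawn independently and uniformly from $\Fq^5$.
\begin{itemize}
\item Receiver $Y$ gets $0$, $2$, $3$ or $5$ plain equations, with probabilities $\frac15,\frac25,\frac15,\frac15$. When it gets exactly three, it also gets one masked equation.
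\item Receiver $Z$ gets $1$ or $4$ plain equations, with probabilities $\frac25,\frac35$.
\end{itemize}
For either receiver, when $x$ is sent, $r_x$ is $q$ raised to the rank of the received system. The value $r_{x'}$ equals $r_x$ if $x'$ solves the system, and is zero otherwise. The joint law of these values depends only on whether $x_a=x_a'$. So there are two types of pairs.

Let $N_1$ be the total number of equations received by $Y$, let $N_2$ be the number of plain ones among them, and let $N_3$ be the number received by $Z$. Put $e_j(t)=\E\min\{N_j,t\}$. These functions are concave with slopes in $[0,1]$. They are linear between integers and constant for $t\geq5$. Their values are
$$\begin{array}{c|cccccc}
t&0&1&2&3&4&5\\\hline
5e_1(t)&0&4&8&10&12&13\\
5e_2(t)&0&4&8&10&11&12\\
5e_3(t)&0&5&8&11&14&14
\end{array}$$
With $\bar e=\frac12(e_2+e_3)$, the table shows that for all $t\geq0$,
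\begin{equation}
\label{eq:table}
\bar e(t)-e_1(t)\leq\tfrac1{10},\qquad\bar e(t)-e_3(t)\leq0.
\end{equation}
The example works because the first inequality has no two-letter analogue. A related failure, for a weighted sum of three mutual informations, was used for three-receiver channels in \cite{nay17}.

\subsection{An upper bound on Marton's sum-rate}
\begin{claim}
\label{cl:one}
For every $p(u,v,x)$,
$$\tfrac12I(X;Y)+\tfrac12I(X;Z)-I(X;Y|U)-I(X;Z|V)-I(U;V)\leq\tfrac15\log q+4.$$
\end{claim}
\begin{proof}
Define the non-negative random variables
$$\tau=-\log_qp(X_a),\qquad\sigma_1=-\log_qp(X_a|U),\qquad\sigma_2=-\log_qp(X_a|V).$$
Fix the coefficients of $k$ plain equations. The entropy of their values is at most the cross-entropy with the equal mixture of their true law and the uniform law. This is at most $\E\min\{\tau,k\}\log q+1$. A masked equation adds at most $\log q$. Hence
\begin{equation}
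\label{eq:c1}
I(X;Y)\leq\big(\E e_2(\tau)+\tfrac15\big)\log q+1,\qquad I(X;Z)\leq\E e_3(\tau)\log q+1.
\end{equation}

Next, $I(X;Y|U)$ is the expected negative logarithm of the $p(\cdot|U)$-probability of the solution set of the received system. An input $x$ with $x_a\neq X_a$ solves all $N_1$ equations with probability $q^{-N_1}$. By Jensen's inequality, $I(X;Y|U)\geq-\E\log(q^{-\sigma_1}+q^{-N_1})$. The same reasoning applies to $Z$, so
\begin{equation}
\label{eq:c2}
I(X;Y|U)\geq\E e_1(\sigma_1)\log q-1,\qquad I(X;Z|V)\geq\E e_3(\sigma_2)\log q-1.
\end{equation}

Finally, let $\rho(u,v)=\sum_{x_a}p(x_a|u)p(x_a|v)/p(x_a)$. This has mean one under $p(u)p(v)$, and $\rho(U,V)\geq q^{\tau-\sigma_1-\sigma_2}$. The divergence from $p(u,v)$ to the distribution $\frac12p(u)p(v)(1+\rho(u,v))$ is non-negative. Therefore
\begin{equation}
\label{eq:c3}
I(U;V)\geq\E\log(1+\rho(U,V))-1\geq\E(\tau-\sigma_1-\sigma_2)^+\log q-1.
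\end{equation}

Put $\sigma=\sigma_1+\sigma_2$. By \eqref{eq:c1}--\eqref{eq:c3}, the expression in the claim is at most
$$\Big(\tfrac1{10}+\E\big[\bar e(\tau)-(\tau-\sigma)^+-e_1(\sigma_1)-e_3(\sigma_2)\big]\Big)\log q+4.$$
The slope bound gives $\bar e(\tau)-(\tau-\sigma)^+\leq\bar e(\sigma)$. Concavity gives $e_1(\sigma_1)+e_3(\sigma_2)\geq\min\{e_1(\sigma),e_3(\sigma)\}$. By \eqref{eq:table}, the quantity in square brackets is at most $\frac1{10}$.
\end{proof}

In Marton's sum-rate, bound the minimum of $I(W;Y)$ and $I(W;Z)$ by their average. The result is $\frac12(I(X;Y)+I(X;Z))$ plus the expression of Claim \ref{cl:one} conditioned on $W$. Since $I(X;Y)\leq\frac{13}5\log q$ and $I(X;Z)\leq\frac{14}5\log q$, the sum-rate is at most $\frac{29}{10}\log q+4$.

\subsection{A linear code over three letters}
\begin{claim}
\label{cl:three}
The sum-capacity is at least $\frac{218}{75}\log q-o(1)$.
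\end{claim}
\begin{proof}
Apply Bound \ref{bd:marton} to three channel uses, with $U,V,W$ independent. Let $W$ be uniform on $(\Fq^5)^3$ and let $U$ be uniform on $\Fq^3$. Let $V$ be uniform on the subspace of triples
$$\big((v_0,v_1,0),\;(v_0,v_2,0),\;(v_3,0)\big),\qquad v_0\in\Fq^3,\quad v_1,v_2\in\Fq,\quad v_3\in\Fq^4.$$
Send $X_a^3=W+V$ and $X_b^3=U$.

Suppose that $k_1,k_2,k_3$ random equations in $V$ are received at the three uses. The generic rank of this system is the size of a largest matching between equations and the unknowns they involve. This size is
$$\min\big\{5,\;\min\{k_1,4\}+\min\{k_2,4\}\big\}+\min\{k_3,4\}.$$
The corresponding minor is a nonzero polynomial of bounded degree in the coefficients, so the generic rank is attained with probability $1-O(1/q)$. Let $\phi_j$ be the mean of the generic rank when $k_1,k_2,k_3$ are independent copies of $N_j$. Direct summation gives
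$$\phi_1=\frac{100}{25}+\frac{12}5=\frac{160}{25},\qquad\phi_2=\frac{98}{25}+\frac{11}5=\frac{153}{25},\qquad\phi_3=\frac{113}{25}+\frac{14}5=\frac{183}{25}.$$

The identities below are in units of $\log q$, and hold up to $O((\log q)/q)$ bits. If $U$ is unknown, the values of the masked equations are uniform and independent of $W$ and of the plain equations. If $U$ is known, masked equations act as plain ones. Hence
$$I(X^3;Y^3|W)=\phi_2+\tfrac35,\qquad I(X^3;Y^3|U,W)=\phi_1,\qquad I(X^3;Z^3|W)=\phi_3.$$
Since $X^3$ is uniform, $I(X^3;Y^3)=\frac{39}5$ and $I(X^3;Z^3)=\frac{42}5$. It follows that
$$I(W;Y^3)=I(W;Z^3)=\frac{27}{25},\qquad I(U;Y^3|W)=\frac8{25},\qquad I(V;Z^3|W)=\frac{183}{25}.$$
As $I(U;V|W)=0$, the sum-rate over three uses is $\frac{218}{25}$.
\end{proof}

Since $\frac{218}{75}=\frac{29}{10}+\frac1{150}$, this completes the proof of Theorem \ref{th:sharp}.

\begin{remark}
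On the first two letters of this code, the expression in Claim \ref{cl:one} equals $\frac{21}{50}\log q+o(1)$. Twice its one-letter maximum is at most $\frac{20}{50}\log q+8$. So Conjecture 1 of \cite{gna12} fails for these channels by an unbounded amount.
\end{remark}

\section{Conclusion}
For doubly symmetric broadcast channels, both steps proposed in \cite{gna12} can be carried out up to an absolute constant. Time division nearly maximizes Marton's functional, that maximum nearly factorizes, and the capacity region is determined to within three bits per message. With two types of input pairs, Marton's bound can lose a constant fraction of the sum-capacity. We do not claim that the constant three is best possible. Our results also do not decide whether Marton's bound is exactly tight for binary inputs, a question left open in \cite{hll26}.

\appendix

\subsection{A closed form for the sum-capacity}
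\begin{corollary}
\label{co:sum}
For a doubly symmetric broadcast channel, let $D_1=\max_t(A(t)-B(t))$ and $D_2=\max_t(B(t)-A(t))$. The sum-capacity differs by at most four bits from
$$\min_{0\leq\mu\leq1}\Big(\mu C_Y+(1-\mu)C_Z+\max\{(1-\mu)D_1,\;\mu D_2\}\Big).$$
\end{corollary}
\begin{proof}
Take $\la_0=\la_1=\la_2=1$, $\mu_1=\mu$ and $\mu_2=1-\mu$. Then $a=1-\mu$, $b=\mu$ and $F=\max\{(1-\mu)D_1,\mu D_2\}$. The upper bound follows from \eqref{eq:fano} and \eqref{eq:upper}, in which each summand is at most $F+4$. The lower bound follows from \eqref{eq:support}, because $F^*\geq F-3$ by Lemma \ref{le:flat}.
\end{proof}

\subsection{A doubly symmetric channel on which the UV bound is loose}
Let $\Xc=\Fq^3$. Each receiver gets equations $(h,\,h\cdot X)$ with independent uniform $h$. Receiver $Y$ gets one or three equations, with probabilities $\frac34,\frac14$. Receiver $Z$ gets zero or two, with probabilities $\frac14,\frac34$. The affine group shows that this channel is doubly symmetric.

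Each resolution is within one bit of $\log q$ times the rank of the received system. In units of $\log q$, and up to $O(1)$ bits, the profiles at $t=1,2,3$ are
$$A=\big(1,\tfrac54,\tfrac32\big),\qquad B=\big(\tfrac34,\tfrac32,\tfrac32\big).$$
Thus $C_Y=C_Z=\frac32$ and $D_1=D_2=\frac14$. By Corollary \ref{co:sum}, the sum-capacity is $\frac{13}8$. Any scheme in which one receiver decodes both messages is limited to $\frac32$.

The UV outer bound \cite{nae07} contains all pairs that satisfy, for some $p(u,v,x)$,
\begin{gather*}
R_1\leq I(U;Y),\qquad R_2\leq I(V;Z),\\
R_1+R_2\leq\min\{I(U;Y)+I(X;Z|U),\;I(V;Z)+I(X;Y|V)\}.
\end{gather*}
Let $X$ be uniform, and toss an independent coin whose outcome is included in both $U$ and $V$. With probability $\frac13$, let $U=V=X$. Otherwise let $U$ be one coordinate of $X$ and let $V$ be two coordinates. Then
$$I(U;Y)=I(X;Y|V)=\tfrac23,\qquad I(V;Z)=I(X;Z|U)=1.$$
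So the UV bound admits the sum-rate $\frac53$. It exceeds the sum-capacity by at least $\frac1{24}\log q-O(1)$ bits.

\end{document}
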